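# A One-Inequality Proof of the Threshold Theorem for Covering a Birth-Death Markov Decision Process

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Chan and Feron that a threshold policy minimizes the expected time to visit every state of a Birth-Death Markov Decision Process (BDP) without interior self-transitions. The proof compares each state with the worst starting state, and a single first-passage inequality then identifies the optimal actions. No proper-policy assumption is needed. We also prove their greedy theorems, for any number of agents at once.

## 1 Introduction

The purpose of this paper is to simplify the proof of the main result of Chan and Feron [1]. An agent with partial control of its motion starts inside a finite path and must visit every state in the least expected time. Their threshold theorem [1, Theorem 2.2] says that, until an end of the path is reached, the agent should push as hard as it can away from one fixed state.

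The proof in [1] first solves the problem from each end to obtain boundary weights, and reduces the choice at each state to two actions. It then combines two Bellman equations in an argument by contradiction, to show that the optimal direction propagates from one state to the next. Finally it assembles the threshold and treats ties separately. The shortest earlier route we know is implicit in the same paper's analysis of policy iteration [1, Proposition 2.1 and Theorem 2.3]. There, value functions are shown to be unimodal by excluding local minima and plateaus, and a threshold is read off the peak.

The idea of placing the threshold at the peak is therefore Chan and Feron's. Our contribution is to choose a maximizing state first and stop the process when it gets there. One inequality then replaces both the propagation argument and the analysis of local extrema, and it settles ties as well. It requires no induction, contradiction or manipulation of Bellman equations.

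First-passage decompositions are classical. The version with one target appears in [1, Lemma 2.1] and underlies the work of Stidham and Weber [4] on controlled queues. We use two targets. A related device appears in Larsson and Ruf [3], who prove quasi-concavity in an exit-time maximization problem by running a Brownian motion along the line through two given points. For controlled cover times on general graphs, see [2]. None of these results is used in our proofs.

### 1.1 Notation and Terminology

The states are $1,\dots,n$, with $n\ge 3$, and the states $1$ and $n$ are called *terminal*. State $i$ has a finite nonempty action set $\mathcal A(i)$, and action $a$ leads from $i$ to $j$ with probability $p^a_{i,j}$. Each transition takes one unit of time. A policy may be randomized and may use the whole history. The *covering time* $T$ is the first time by which every state has been visited. Times and expectations may be infinite, and $0\cdot\infty=0$.

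Following [1], an action *goes right* at $i$ if it maximizes $p^a_{i,i+1}$ over $\mathcal A(i)$, and *goes left* if it maximizes $p^a_{i,i-1}$.

## 2 Single-Agent Threshold Policies for Birth-Death Processes

### 2.1 Problem Setup

From a non-terminal state $i$, the agent moves to $i-1$ or $i+1$. From a terminal state, it stays put or moves to the adjacent state. In the terminology of [1], the process is of *Type 1* if it starts at a terminal state and of *Type 3* otherwise.

For $i=1,\dots,n$, let $V^*(i)$ be the infimum of $\mathbb E(T)$ over all policies when the agent starts at $i$. The path is covered exactly when both terminal states have been visited, which gives the following restart property.

**(R)** *Up to and including its first visit to a terminal state, an agent at $j$ has the same remaining task as an agent starting at $j$. Given any such history, the infimum of its expected remaining time is $V^*(j)$.*

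### 2.2 A Dynamic Programming formulation

Conditioning on the first transition and using (R) gives Bellman's equation,

$$
V^*(i)=1+\min_{a\in\mathcal A(i)}\left\{p^a_{i,i+1}V^*(i+1)+p^a_{i,i-1}V^*(i-1)\right\},\qquad 1<i<n. \tag{1}
$$

This is the recursion of [1, Section 2.5], whose boundary weights are $V^*(1)$ and $V^*(n)$. We do not need to know their values.

As in [1], an action is *optimal at $i$* if it attains the minimum in (1). For completeness, we recall why this gives an optimal policy. Use such actions until the first time $\tau$ at which the position $X_\tau$ is terminal. Iterating (1) gives

$$
V^*(i)=\mathbb E\left[\min(\tau,t)+V^*(X_{\min(\tau,t)})\right]\qquad\text{for all } t.
$$

If $V^*(i)<\infty$, then $\tau$ is almost surely finite, and Fatou's lemma gives $\mathbb E[\tau+V^*(X_\tau)]\le V^*(i)$. So these actions, followed by an optimal policy from $X_\tau$, achieve $V^*(i)$. (Section 3 supplies that continuation.) If $V^*(i)=\infty$, every policy is optimal.

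### 2.3 Type 3: the threshold theorem

**Theorem 2.1** ([1, Theorem 2.2]) *In a Type 3 BDP there is a state $k\in\{2,\dots,n-1\}$ such that, until a terminal state is first reached,*

*a) going right is optimal at $i=k+1,\dots,n-1$;*

*b) going left is optimal at $i=2,\dots,k-1$;*

*c) at least one of going right and going left is optimal at $k$.*

*Moreover, in a) and b) no other action is optimal at $i$ if $V^*(i)<\infty$.*

**Proof:** The expression in braces in (1) is an average of $V^*(i-1)$ and $V^*(i+1)$. It is minimized by going toward a neighbor of least value, and only in that way if the two values differ and the minimum is finite. In particular, c) holds for any $k$.

Let $w$ be a worst starting state, that is, a maximizer of $V^*$ on $\{1,\dots,n\}$, and let $w<i<n$. An agent starting at $i$ cannot finish without reaching $w$ or $i+1$. Reaching one of them takes at least one step, and happens no later than the first visit to a terminal state. Applying (R) at that moment,

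$$
V^*(i)\;\ge\;1+\min\{V^*(w),\,V^*(i+1)\}\;=\;1+V^*(i+1). \tag{2}
$$

Together with $V^*(w)\ge V^*(w+1)$, this shows that $V^*$ is nonincreasing from $w$ to $n$. Hence

$$
V^*(i-1)\ge V^*(i)\ge 1+V^*(i+1),\qquad w<i<n.
$$

So going right is optimal at these states, and nothing else is when $V^*(i)<\infty$. By reflection, the same holds for going left when $1<i<w$. Take $k$ to be the non-terminal state nearest to $w$.

■

Informally, an agent to the right of $w$ must eventually either advance one state or fall back to the worst state of all. Falling back can never be the better outcome, so the agent should try to advance.

**Remark 2.1** The proof in [1] also asserts that both directions can be optimal at no more than one state. This must be read as excluding states where all actions have the same transition probabilities, since there the two directions coincide. With that reading, and the finite values assumed in [1], it follows from the last sentence of Theorem 2.1: a tie can occur only at $k$.

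## 3 Multi-agent Greedy Policies for Birth-Death Processes

### 3.1 Problem Setup

Once a terminal state has been reached, say state $1$, the remaining task is to reach $n$. Chan and Feron show that the *greedy* policy, which goes right at every $i<n$, is then optimal for one agent and for two [1, Theorems 2.1 and 3.1]. We prove both results together, which completes the description of the optimal policy. The proof of Theorem 2.1 above does not use this section.

Consider $N\ge1$ agents who share all information and move simultaneously. Given their actions, their transitions are independent. Let $H$ be the first time some agent is at $n$. If all agents start at $1$, then $H$ is the covering time.

### 3.2 Type 1: any number of agents

**Theorem 3.1** *From any starting states $i_1,\dots,i_N$, the policy in which every agent is greedy minimizes $\mathbb P(H>t)$ for every $t\ge0$, and hence minimizes $\mathbb E(H)$.*

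**Proof:** Let $s_t(i)$ be the probability that one greedy agent starting at $i$ has not reached $n$ by time $t$. From $i<n$, that agent must first reach $i+1$, where it starts afresh with less time left. Thus $s_t(i)\ge s_t(i+1)$. The only alternative to moving to $i+1$ is moving to $\max(i-1,1)$, so

$$
\sum_j p^a_{i,j}\,s_t(j)\ge s_{t+1}(i),\qquad i<n,\ a\in\mathcal A(i), \tag{3}
$$

with equality when $a$ goes right.

We show by induction on $t$ that every joint policy satisfies

$$
\mathbb P(H>t)\ge\prod_{r=1}^N s_t(i_r).
$$

This is immediate if $t=0$ or some $i_r=n$. For the inductive step with all $i_r<n$, condition on the first actions $a_1,\dots,a_N$. Apply the induction hypothesis after the first transition, and then use independence and (3):

$$
\mathbb P(H>t+1\mid a_1,\dots,a_N)\;\ge\;\prod_{r=1}^N\sum_j p^{a_r}_{i_r,j}\,s_t(j)\;\ge\;\prod_{r=1}^N s_{t+1}(i_r).
$$

Greedy agents move independently, so they attain the bound. Finally, $\mathbb E(H)=\sum_{t\ge0}\mathbb P(H>t)$.

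■

Theorem 2.1, together with the case $N=1$ and its reflection, gives a complete optimal policy for one agent. It pushes away from a worst starting state until it reaches one end, and then pushes toward the other end.

## 4 Conclusion and Future Directions

We have derived the threshold theorem of [1], including its statement about ties, from the single inequality (2), with no assumption that a proper policy exists.

Inequality (2) remains valid when interior self-transitions are allowed, since its proof uses only that the agent cannot jump over a state. In that case monotonicity of $V^*$ no longer determines the best action, as the example in [1, Section 2.4] shows. We also leave open the question raised in [1] of a threshold theorem for several agents. There, property (R) does not apply to each agent separately, because one agent's task changes as the others move.
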